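# Policy Optimization Achieves Squared Path-Length Regret Bounds in MDPs with Unknown Transitions and Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online episodic tabular Markov decision processes with unknown transitions. Li, Tsuchiya and Yamanishi (2026b) proved that policy optimization attains data-dependent and best-of-both-worlds bounds when every loss along the trajectory is observed. We strengthen their theorem using only the *total* loss of each episode. Against an oblivious adversary, our algorithm has regret $\tilde O(\sqrt{HSA(V_2+Q_{\rm tr})})$, up to an additive term polylogarithmic in $T$. Here $V_2$ is the *squared* path length of the policy values and $Q_{\rm tr}$ is their transition-dependent complexity. This bound can be polylogarithmic when theirs is of order $\sqrt T$, and we prove that it is optimal up to logarithmic factors, even with per-step feedback. Against adaptive adversaries, the same algorithm improves their loss-dependent term by a factor $\sqrt{HS}$ and the coefficient of their transition-dependent term by $\sqrt{S/H}$. With corrupted stochastic losses, it has a variance-aware bound that improves their gap-dependent term by a factor of order at least $H^2S$. The main tool is a barrier on second-order cones, which removes the first-order bias of estimated importance weights at no cost in dimension.

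## 1 Introduction

We consider policy optimization in an episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and an unknown transition kernel. The losses change over $T$ episodes, and the learner competes with a fixed policy. Policy optimization treats this problem by placing one online learner at each state (Luo et al., 2021).

Arbitrary losses force regret of order $\sqrt T$, while i.i.d. losses allow polylogarithmic regret. Best-of-both-worlds algorithms obtain both rates without knowing which case they face (Jin et al., 2021; Dann et al., 2023). Data-dependent bounds refine the adversarial rate by replacing $T$ with a measure of the difficulty of the losses (Wei and Luo, 2018; Lee et al., 2020; Li et al., 2026a).

The closest work is Li et al. (2026b), who combined these guarantees under unknown transitions. Under bandit feedback, which reveals the loss of every visited pair, their Theorem 4.2 gives
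$$
\mathrm{Reg}_T(\pi)\lesssim \log T\Big(\sqrt{H^3S^2A\,\Lambda(\pi)}+\sqrt{S^2A\,Q_{\rm tr}}\Big)+\mathrm{poly}(H,S,A)\log^2T .
$$
Here $\Lambda(\pi)$ is the minimum of first-order, second-order and path-length measures. Their gap-dependent term is $H^4S^2A\log^2T/\Delta_{\min}$.

The path length in $\Lambda(\pi)$ charges each change of the losses linearly, although in multi-armed bandits it suffices to charge its square (Zhang, 2026a). Li et al. (2026b) also leave open variance-aware gap-dependent bounds, and data-dependent bounds under *aggregate* feedback, which reveals only the total loss of an episode. We therefore ask:

> *Can one algorithm adapt to the squared path length, to the earlier loss measures and to the variance of a stochastic environment, with unknown transitions and aggregate feedback?*

**Table 1.** Leading terms under unknown transitions, without logarithms. A dagger marks a bound stated for oblivious adversaries. Bounds from the literature are converted to a total of $S$ states.

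| Reference | Feedback | Adversarial regime | Stochastic regime |
|---|---|---|---|
| Li et al. (2026b), Thm. 4.1 | full | $\sqrt{H^2SA\Lambda}+\sqrt{S^2AQ_{\rm tr}}$ | $H^2S^2A/\Delta_{\min}$ |
| Li et al. (2026b), Thm. 4.2 | bandit | $\sqrt{H^3S^2A\Lambda}+\sqrt{S^2AQ_{\rm tr}}$ | $H^4S^2A/\Delta_{\min}$ |
| Li and Tsuchiya (2026); Zhang (2026b) | bandit | $\sqrt{H^2SAT}$ † | – |
| Lancewicki and Mansour (2025) | aggregate | $\sqrt{H^4S^2AT}$ | – |
| Levy et al. (2026) | aggregate | $\sqrt{H^{11/2}SAT}$ † | – |
| **Theorem 4.1** | aggregate | $\sqrt{H^2SA\Lambda}+\sqrt{HSAQ_{\rm tr}}$, and $\sqrt{HSA(V_2+Q_{\rm tr})}$ † | $\sum_{s,\,a\ne\pi^\star(s)}\frac{\sigma^2(s)+\sigma^2(s_0)}{\Delta(s,a)}$ |

**Contributions of this paper.** We give such an algorithm (Theorem 4.1). It runs in polynomial time and needs no knowledge of the regime or of any complexity measure. Proposition 4.2 shows that both coefficients in its squared path-length bound are optimal up to logarithms. We know of no earlier squared path-length bound under unknown transitions with bandit or aggregate feedback.

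The proof has two main ingredients. First, the relative error of an estimated visitation probability is, to first order, a linear function of known features with a small unknown coefficient vector. We build a local learner whose regret bound holds under all such reweightings of time at once. The regret is then governed by the variance of the total loss.

Second, this variance has a part due to the transitions, which is $Q_{\rm tr}$, and a part due to the learner's random choice of policy. We cancel the second part by occasionally replaying a policy that has just done well, or favoring one that is predicted to do well. Appendix A discusses related work and the origins of these components.

## 2 Preliminaries

**Episodic tabular MDPs.** The states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_{H-1}$ of total size $S\ge H$, followed by a terminal layer $\mathcal S_H=\{s_H\}$. The layer of $s$ is $h(s)$, and the unknown kernel $P$ moves from each layer to the next.

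In episode $t$, the environment fixes $\ell_t\in[0,1]^{S\times A}$ and the learner executes a policy $d_t$. Let $\mathbb I_t(s,a)$ and $\mathbb I_t(s)$ indicate visits. The learner sees its trajectory and the single number $Y_t=\langle\mathbb I_t,\ell_t\rangle\in[0,H]$.

We write $V^\pi(s;\ell)$, $Q^\pi(s,a;\ell)$ and $q^\pi$ for the value function, $Q$-function and occupancy measure. With $J_t(\pi)=V^\pi(s_0;\ell_t)$, the regret against a fixed policy $\pi$ is
$$\mathrm{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T\big(J_t(d_t)-J_t(\pi)\big).$$

**Additional notation.** Assume $A\ge2$ and $T\ge\max\{4,S,A\}$. We take $T$ even, at a cost of at most $H$ in regret. The symbol $\lesssim$ hides absolute constants. Put
$$
\iota=\log T,\qquad \kappa=\frac1{8H},\qquad M=6400H^3S^2A\iota,\qquad \rho=\frac1{2400H^2S},
$$
$$
\Gamma=HS^3A\,\iota^2+H^4S^5A^2\,\iota .
$$
Let $D_t=Y_t-Y_{t-1}$, with $Y_0=0$. The $\sigma$-field $\mathcal F_t$ contains $\ell_t$ and everything before episode $t$, and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. For a stochastic policy $\pi$, the notation $d\sim\pi$ means that $d$ is a deterministic policy with independent actions $d(s)\sim\pi(\cdot|s)$. Executing such a $d$ gives the trajectory law of $\pi$. *Block* $k\le K=T/2$ consists of episodes $2k-1$ and $2k$.

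### 2.1 Estimates of the transition

An *edge* is a triple $e=(s,a,s')$ with $h(s')=h(s)+1$, and $P(e)=P(s'|s,a)$. Let $n_k(s,a)$ be the largest power of two not exceeding the number of visits to $(s,a)$ before block $k$. Let $c_k(e)$ count the transitions along $e$ among the first $n_k(s,a)$ visits. For an unvisited pair, set $n_k=1$ and $c_k=0$.

An edge is *kept* if $c_k(e)\ge M$ and *dropped* otherwise. Define
$$
\hat P_k(e)=\frac{c_k(e)\mathbf 1[e\text{ kept}]}{n_k(s,a)},\qquad
\lambda_k(s,a)=\frac{12}{n_k(s,a)}\Big(12S\iota+\sum_{s':\,(s,a,s')\text{ dropped}}c_k(s,a,s')\Big).
$$
Under the substochastic kernel $\hat P_k$, missing mass ends the episode. Let $\mathcal J$ be the set of pairs $(e,n)$, where $e$ is an edge and $n\le T$ is a power of two.

### 2.2 Regimes of environments

An *adaptive* adversary may choose $\ell_t$ using everything before episode $t$. An *oblivious* adversary fixes all losses in advance, and we then include them in $\mathcal F_1$.

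In the *stochastic regime with adversarial corruption*, each episode has a fresh i.i.d. loss function $\ell'_t\in[0,1]^{S\times A}$ with mean $\mu$, which the adversary changes into $\ell_t$. Writing $\ell(h)$ for the restriction of $\ell$ to layer $h$, the corruption is
$$\mathcal C=\mathbb E\sum_{t,h}\|\ell_t(h)-\ell_t'(h)\|_\infty .$$
Let $V^\star,Q^\star$ be the optimal value functions for $\mu$, and let $\Delta(s,a)=Q^\star(s,a)-V^\star(s)$. As in Li et al. (2026b), each state has a unique optimal action $\pi^\star(s)$. The smallest positive gap is $\Delta_{\min}$. The last layer shows that $\Delta_{\min}\le1$.

### 2.3 Complexity measures

Li et al. (2026b) use $\Lambda(\pi)=\min\{L(\pi),HT-L(\pi),Q_\infty,V_1\}$, where
$$
L(\pi)=\mathbb E\sum_tJ_t(\pi),\qquad
Q_\infty=\min_{\ell^\star}\mathbb E\sum_{t,h}\|\ell_t(h)-\ell^\star(h)\|_\infty^2,\qquad
V_1=\mathbb E\sum_{t\ge2}\|\ell_t-\ell_{t-1}\|_1 .
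$$
Their transition-dependent complexity, in expectation, is
$$
Q_{\rm tr}=\mathbb E\sum_tv_t(d_t),\qquad v_t(\pi)=\sum_{s,a}q^\pi(s,a)\operatorname{Var}_{s'\sim P(\cdot|s,a)}\big[V^\pi(s';\ell_t)\big].
$$
In both papers this quantity is evaluated at the policies that the algorithm executes, so its value may differ between the two algorithms. In both it is at most $\mathbb E\sum_t\max_\pi v_t(\pi)$. Our executed policies are deterministic, and the law of total variance then gives $v_t(d_t)=\operatorname{Var}(Y_t\mid\mathcal F_t,d_t)$.

We define the *squared path length* by
$$
V_2=\mathbb E\sum_{t\ge2}\nu_t^2,\qquad \nu_t=\max_\pi|J_t(\pi)-J_{t-1}(\pi)| .
$$
Since $\nu_t\le\sum_h\|\ell_t(h)-\ell_{t-1}(h)\|_\infty$, Cauchy–Schwarz gives
$$V_2\le H\min\{4Q_\infty,V_1\}.\tag{1}$$

In the stochastic regime, the noise of an episode is
$$X=\sum_h\Big((\ell'-\mu)(s_h,a_h)+V^\star(s_{h+1})-\mathbb E_{s'\sim P(\cdot|s_h,a_h)}V^\star(s')\Big).$$
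In the spirit of the conditional variances of Chen et al. (2025), let
$$\sigma^2(s)=\sup_{\pi:\,q^\pi(s)>0}\mathbb E^\pi\big[\min\{X^2,H^2\}\ \big|\ s\text{ is visited}\big]\le H^2,$$
with $\sigma^2(s)=0$ for unreachable states.

## 3 Algorithm and technical components

The algorithm holds a base policy $\pi_k$ fixed during block $k$. We write $p_t=\pi_{\lceil t/2\rceil}$.

### 3.1 Policy optimization over second-order cones

Let
$$\mathcal K=\{(z_0,\bar z)\in\mathbb R\times\mathbb R^{\mathcal J}:z_0>\|\bar z\|_2\},\qquad F(z)=-\log(z_0^2-\|\bar z\|_2^2),$$
and let $\mathcal X=\{(z_a)_a\in\mathcal K^A:\sum_az_{a,0}=1\}$. Each action thus carries a point of the cone in place of a probability.

Let $\hat q_k$ be the occupancy measure of $\pi_k$ under $\hat P_k$. Define $\phi_k(s_0)=0$ and
$$
\hat q_k(s')\phi_k(s')=\sum_{s,a}\hat q_k(s,a)\hat P_k(s'|s,a)\big(\phi_k(s)+\mathbf e_{((s,a,s'),\,n_k(s,a))}\big),
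$$
where $\mathbf e$ denotes a coordinate vector of $\mathbb R^{\mathcal J}$. Set $\phi_k(s')=0$ if $\hat q_k(s')=0$. The entries of $\phi_k(s)$ are the model probabilities of having used each edge, given arrival at $s$. Hence $\|\phi_k(s)\|_2\le\sqrt H$.

With $f_k(s)=(1,\kappa\phi_k(s)/\sqrt H)$, the follow-the-regularized-leader update is
$$
z_k(s,\cdot)=\operatorname*{arg\,min}_{z\in\mathcal X}\sum_a\Big(\sum_{j<k}g_j(s,a)\langle f_j(s),z_a\rangle+\frac{F(z_a)}{\eta_k(s,a)}\Big),\qquad
\pi_k(a|s)\propto\langle f_k(s),z_k(s,a)\rangle. \tag{2}
$$
The losses $g_j$ and rates $\eta_k$ are defined next. Since $\phi_k(s)$ involves only earlier layers, a forward pass computes $\pi_k$. Each state solves a convex program of polynomial size.

### 3.2 Advantage estimator and exploration bonus

Set
$$
\gamma_k=\min\Big\{2,\sum_{s,a}\hat q_k(s,a)\lambda_k(s,a)\Big\},\qquad u_k(s)=\hat q_k(s)+\gamma_k,\qquad R_k=\max_{s,a}\frac{\eta_k(s,a)}{u_k(s)}.
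$$
Block $k$ is *active* ($\chi_k=1$) if $R_k\le\rho$, and *idle* ($\chi_k=0$) otherwise. Idle blocks are played as usual, but their losses are not passed to (2). They take the role of the virtual episodes of Dann et al. (2023).

In episode $t$, the algorithm draws an option $o_t\in\{0,1,2\}$ with probabilities $\beta_{t,i}$, where $\beta_{t,0}\ge1/2$. Option 0 executes $d_t\sim p_t$. Define
$$
\xi_t(s,a)=\frac{\mathbf 1[o_t=0]}{\beta_{t,0}}\big(\mathbb I_t(s,a)-p_t(a|s)\mathbb I_t(s)\big)D_t,\qquad
x_k(s,a)=\chi_k\frac{\xi_{2k-1}(s,a)+\xi_{2k}(s,a)}{u_k(s)} .
$$

The learning rates follow $1/\eta_{k+1}=1/\eta_k+\varepsilon_k$, entrywise.

- In an active block, $\varepsilon_k=\eta_kx_k^2/\iota$.
- In an idle block, $\varepsilon_k=1/(2400H\iota\eta_k)$ at one pair attaining $R_k$, and $\varepsilon_k=0$ elsewhere.

The local bonus is
$$b_k(s)=12\iota\sum_a\varepsilon_k(s,a)+\frac{5H\chi_k\gamma_k}{u_k(s)}.$$
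We dilate it as in Luo et al. (2021). Write $B_k(s)=\sum_a\pi_k(a|s)B_k(s,a)$, $B_k(s_H)=0$ and $\bar B=\max_{s'\in\mathcal S_{h(s)+1}}B_k(s')$, and set
$$
B_k(s,a)=b_k(s)+\Big(1+\frac1H\Big)\min\Big\{\bar B,\ (1+\kappa)\sum_{s'}\hat P_k(s'|s,a)B_k(s')+\frac{\lambda_k(s,a)}6\bar B\Big\}. \tag{3}
$$
The loss used in (2) is
$$g_k(s,a)=\frac{x_k(s,a)}{\pi_k(a|s)}-B_k(s,a)+B_k(s).$$
It is centered: $\sum_a\pi_k(a|s)g_k(s,a)=0$.

### 3.3 Prediction and replay

Options 1 and 2 each propose a candidate policy with a score in $[0,H]$. The candidate is executed with probability $1-\text{score}/H$. Otherwise a fresh draw from $p_t$ is executed.

- **Option 1 (prediction).** The candidate is $d\sim p_t$. Its score $\hat J_t(d)$ is its value under the kernel $\hat P_{\lceil t/2\rceil}$ and the predicted loss $m_t$.
- **Option 2 (replay).** Call $t$ *replayable* if $t$ is even and $o_{t-1}=0$. In that case the candidate is $d_{t-1}$, with score $Y_{t-1}$. Otherwise this option executes a fresh draw from $p_t$.

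The prediction is updated by
$$m_{t+1}=\mathrm{Proj}_{[0,1]^{S\times A}}\Big(m_t+\frac{Y_t-\langle\mathbb I_t,m_t\rangle}{H}\,\mathbb I_t\Big).\tag{4}$$
For $i=1,2$, the option probabilities are updated by
$$
y_{t,i}=\Big(\frac{\mathbf 1[o_t=0]}{\beta_{t,0}}-\frac{\mathbf 1[o_t=i]}{\beta_{t,i}}\Big)D_t,\qquad
\beta_{t+1,i}=\min\Big\{\frac14,\ \beta_{t,i}\Big(1+\frac{\beta_{t,i}y_{t,i}}{6000H}\Big)\Big\},\tag{5}
$$
and $\beta_{t,0}=1-\beta_{t,1}-\beta_{t,2}$.

> **Algorithm 1.** Initialize $\eta_1\equiv\rho$, $m_1\equiv0$ and $\beta_{1,1}=\beta_{1,2}=1/4$. For $k=1,\dots,K$:
> 1. Compute $\hat P_k$ and $\lambda_k$, then $\pi_k$ by (2), then $\gamma_k$, $u_k$ and $\chi_k$.
> 2. For $t=2k-1,2k$: draw $o_t$, execute the resulting $d_t$, observe the trajectory and $Y_t$, and apply (4) and (5).
> 3. Compute $x_k$, $\eta_{k+1}$, $b_k$, $B_k$ and $g_k$.

## 4 Main results

**Regret upper bounds.**

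**Theorem 4.1.** *With unknown transitions and aggregate feedback, Algorithm 1 satisfies the following for every comparator $\pi$.*

*(a) Against an oblivious adversary,*
$$\mathrm{Reg}_T(\pi)\lesssim\iota\sqrt{HSA\,(V_2+Q_{\rm tr})}+\Gamma .$$

*(b) Against an adaptive adversary,*
$$\mathrm{Reg}_T(\pi)\lesssim\iota\sqrt{H^2SA\,\min\Big\{L(\pi),\ HT-L(\pi),\ Q_\infty+\frac{Q_{\rm tr}}H,\ V_1+\frac{Q_{\rm tr}}H\Big\}}+\Gamma .$$

*(c) In the stochastic regime with adversarial corruption, $\mathrm{Reg}_T(\pi)\lesssim U+\sqrt{U\mathcal C}+\Gamma$, where*
$$U=\iota^2\Big(\sum_s\sum_{a\neq\pi^\star(s)}\frac{\sigma^2(s)+\sigma^2(s_0)}{\Delta(s,a)}+H^2SA\Big)\le\frac{3H^2SA\,\iota^2}{\Delta_{\min}} .$$

Parts (b) and (c) hold under the assumptions of Li et al. (2026b, Theorem 4.2), with weaker feedback. They reduce its three leading coefficients by factors of order $\sqrt{HS}$, $\sqrt{S/H}$ and $H^2S$. Up to logarithms, these coefficients are also no larger than those of the full-information theorem in that paper. In the worst case, (b) has leading term $\tilde O(\sqrt{H^3SAT})$, which meets the aggregate-feedback lower bound of Lancewicki and Mansour (2025).

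Part (a) can change the rate in $T$. Take $H\ge2$, any unknown deterministic kernel, arbitrary phases $\varphi_{s,a}$, and
$$\ell_t(s,a)=\tfrac12+\tfrac18\sin\big(t/\sqrt T+\varphi_{s,a}\big)+\tfrac18(-1)^{t+h(s)}\mathbf 1[h(s)\le1].$$
All four entries of $\Lambda(\pi)$ are of order $T$, so the earlier bound is of order $\sqrt T$. Without the alternating term it is still of order $T^{1/4}$. In both cases $V_2\le H^2$ and $Q_{\rm tr}=0$, so our bound is $O(\Gamma)$.

Two comparisons are not in our favor. The term $H^4S^5A^2\log T$ in $\Gamma$ has a larger polynomial factor than the additive term of Li et al. (2026b), although our coefficient of $\log^2T$ is no larger than that of their bandit theorem. Also, when per-step losses are available, the algorithms of Li and Tsuchiya (2026) and Zhang (2026b) have a worst-case bound smaller by $\sqrt H$. Those bounds are neither data-dependent nor gap-dependent.

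**Lower bounds.** Per-step feedback does not permit a better bound in terms of $V_2$ and $Q_{\rm tr}$.

**Proposition 4.2.** *Let $H\ge2$, $S\ge3H$ and $HSA/T\le p\le1$. For every algorithm with bandit feedback, there are an MDP and an oblivious loss sequence such that*
$$V_2\le p^2T,\qquad Q_{\rm tr}\le p(1-p)T+HSA,\qquad \max_\pi\mathrm{Reg}_T(\pi)\gtrsim\sqrt{HSA\,pT/\iota}.$$

For large $T$, the choices $p=1$ and $p=T^{-1/2}$ show that the coefficients of $V_2$ and of $Q_{\rm tr}$ in part (a) are each optimal up to logarithms.

## 5 Proof overview

Let $\mathrm{gain}_{t,i}=J_t(p_t)-\mathbb E_t[Y_t\mid o_t=i]$. Then
$$
\mathrm{Reg}_T(\pi)=\underbrace{\mathbb E\sum_t\big(J_t(p_t)-J_t(\pi)\big)}_{\mathbf{base}(\pi)}-\sum_{i=1}^2\underbrace{\mathbb E\sum_t\beta_{t,i}\,\mathrm{gain}_{t,i}}_{\mathbf{gain}_i}. \tag{6}
$$

In expectation, our estimator multiplies the advantage at $s$ by $q^{\pi_k}(s)/u_k(s)$. There is one small vector $\delta$ such that the weights $1-\langle\delta,\phi_k(s)\rangle$ correct this factor to first order, for all blocks and states (Lemma C.1). The learner never estimates $\delta$, because the regret bound of (2) holds for all small vectors simultaneously (Lemma D.1). This yields
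$$\mathbf{base}(\pi)\lesssim\iota\sum_{s,a}\sqrt{\mathbb E\sum_t\xi_t(s,a)^2}+\Gamma$$
(Lemma E.2). The first-order and gap-dependent bounds follow by self-bounding.

For the other bounds, let $\Sigma=\mathbb E\sum_t\operatorname{Var}_{d\sim p_t}J_t(d)$. Lemma E.3 turns the last display into $\iota\sqrt{HSA(\Sigma+V_2+Q_{\rm tr})}+\Gamma$. Prediction and replay each gain a covariance between scores and true values. When $\Sigma$ dominates the other measures, this gain is of order $\Sigma/H$ (Lemma E.4), which removes $\Sigma$ from the bound.

## 6 Conclusion

The total loss of each episode suffices for data-dependent and variance-aware best-of-both-worlds guarantees under unknown transitions, including a near-optimal squared path-length bound. We have not determined whether part (a) extends to adaptive adversaries, or how far $\Gamma$ can be reduced.

## References

- J. Abernethy, E. Hazan, A. Rakhlin (2008). Competing in the dark: an efficient algorithm for bandit linear optimization. COLT.
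- A. Blum, Y. Mansour (2007). From external to internal regret. JMLR.
- S. Bubeck, Y. Li, H. Luo, C.-Y. Wei (2019). Improved path-length regret bounds for bandits. COLT.
- S. Chen, R. Zhou, Z. Zhang, M. Fazel, S. S. Du (2025). Sharp gap-dependent variance-aware regret bounds for tabular MDPs.
- A. Cohen, H. Kaplan, T. Koren, Y. Mansour (2021). Online Markov decision processes with aggregate bandit feedback. arXiv:2102.00490.
- C. Dann, C.-Y. Wei, J. Zimmert (2023). Best of both worlds policy optimization. ICML.
- M. Herbster, M. Warmuth (2001). Tracking the best linear predictor. JMLR.
- S. Ito (2021). Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. COLT.
- S. Ito, K. Jamieson, H. Luo, A. Maiti, T. Tsuchiya (2025). Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback. arXiv:2510.17103.
- C. Jin, T. Jin, H. Luo, S. Sra, T. Yu (2020). Learning adversarial MDPs with bandit feedback and unknown transition. arXiv:1912.01192.
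- T. Jin, L. Huang, H. Luo (2021). The best of both worlds: stochastic and adversarial episodic MDPs with unknown transition. NeurIPS.
- A. Kulkarni, K. Nguyen, W. Chang, Y. Dai (2026). Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214.
- T. Lancewicki, Y. Mansour (2025). Near-optimal regret using policy optimization in online MDPs with aggregate bandit feedback. arXiv:2502.04004.
- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang (2020). Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS.
- O. Levy, A. Rosenberg, A. Cohen, Y. Mansour (2026). Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067.
- M. Li, T. Tsuchiya (2026). Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511.
- M. Li, T. Tsuchiya, K. Yamanishi (2026a). Data- and variance-dependent regret bounds for online tabular MDPs. arXiv:2602.01903.
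- M. Li, T. Tsuchiya, K. Yamanishi (2026b). Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769.
- H. Luo, C.-Y. Wei, C.-W. Lee (2021). Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. NeurIPS.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
- C.-Y. Wei, H. Luo (2018). More adaptive algorithms for adversarial bandits. COLT.
- M. Zhang (2026a). Toward optimal second-order path-length guarantee for adversarial multi-armed bandits. arXiv:2608.15996.
- M. Zhang (2026b). B²OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473.
- J. Zimmert, T. V. Marinov (2024). Incentive-compatible bandits: importance weighting no more. arXiv:2405.06480.

## A Additional related work

**Tabular MDPs.** Jin et al. (2020) proved regret $\tilde O(HS\sqrt{AT})$ with unknown transitions and bandit feedback. Kulkarni et al. (2026) obtained the optimal dependence on $S$, and Li and Tsuchiya (2026) and Zhang (2026b) reached the minimax rate. Li and Tsuchiya also truncate the kernel to frequently observed edges, and Zhang also reduces transition errors to second order. These works correct the loss estimator, whereas we make the local learner insensitive to its bias.

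**Aggregate feedback.** Cohen et al. (2021) studied this feedback with adversarial losses. Lancewicki and Mansour (2025) showed that policy optimization can work from total losses. Ito et al. (2025) obtained the first best-of-both-worlds bounds in this model. Our $\xi_t$ is an estimator of the kind used in these two works, with the previous total loss as a baseline.

**Data-dependent bounds.** Favoring the last action according to its observed loss is due to Bubeck et al. (2019). Zhang (2026a) proved that their algorithm has a squared path-length bound in multi-armed bandits. Option 2 applies this idea to whole policies. Our learning rates follow Ito (2021) and Dann et al. (2023). Update (4) is a standard tracking rule (Herbster and Warmuth, 2001) and parallels the predictor of Li et al. (2026a,b). Update (5) is a form of LB-Prod (Zimmert and Marinov, 2024).

**Reweighted regret.** Regret under several weightings of time, and the use of centered losses to obtain it, go back to Blum and Mansour (2007). Self-concordant regularizers for bandits are due to Abernethy et al. (2008), and Lee et al. (2020) used barriers on cones for high-probability bounds. We use the second-order cone because its barrier parameter is 2 in every dimension.

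## B High probability event

View the successive next states of each pair as an i.i.d. sequence drawn in advance. For $(e,n)\in\mathcal J$, let $c=c(e,n)$ count the occurrences of $e$ among the first $n$ entries, and let $\bar c=nP(e)$. Call $(e,n)$ *observed* once its state-action pair has been visited $n$ times, and *accurate* if
$$|c-\bar c|\le\sqrt{14\iota\bar c}+5\iota.$$

Let $\tau\le K$ be the last block at whose start every observed $(e,n)$ is accurate. Then $\{k\le\tau\}\in\mathcal F_{2k-1}$. Bernstein's inequality and $|\mathcal J|\le T^4$ give $\Pr(\tau<K)\le2T^{-3}$.

Define $\delta\in\mathbb R^{\mathcal J}$ by $\delta_{e,n}=\bar c/c-1$ if $(e,n)$ is observed before block $\tau$ and $c\ge M$, and by zero otherwise. Within block $k$ we abbreviate $\delta_e=\delta_{e,n_k(s,a)}$.

**Lemma B.1.** *We have $\|\delta\|_2\le\kappa/\sqrt H$. For $k\le\tau$:*

1. *Every kept edge satisfies $P(e)=(1+\delta_e)\hat P_k(e)$ and $\hat P_k(e)\delta_e^2\le20\iota/n_k(s,a)$.*
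2. *The dropped edges leaving $(s,a)$ have total probability at most $\lambda_k(s,a)/6$.*

*Moreover,*
$$\mathbb E\sum_{k\le\tau}\sum_{s,a}q^{\pi_k}(s,a)\lambda_k(s,a)\lesssim S^2A(M+\iota^2)\lesssim\frac{\Gamma}{HS}.\tag{7}$$

*Proof.* Take an accurate $(e,n)$. If $\bar c\le M/2$, then $c<M$. If $\bar c>M/2$, then $|c-\bar c|\le4\sqrt{\iota\bar c}\le\bar c/5$. Hence $c\ge M$ implies
$$\bar c>M/2,\qquad \delta_{e,n}^2\le25\iota/\bar c,\qquad c\,\delta_{e,n}^2\le20\iota.$$
This proves item 1. Summing a geometric series in $n$ for each edge gives $\|\delta\|_2^2\le100S^2A\iota/M=\kappa^2/H$.

Accuracy also gives $\bar c\le2c+24\iota$, which proves item 2 for visited pairs. For unvisited pairs, $\lambda_k/6\ge1$.

For (7), note that $q^{\pi_k}(s,a)\le2\mathbb E_{2k-1}\mathbb I_{2k-1}(s,a)$, because option 0 has probability at least $1/2$. At most $2n$ blocks have both $n_k(s,a)=n$ and $\mathbb I_{2k-1}(s,a)=1$. Therefore
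$$\sum_{k\le\tau}\mathbb I_{2k-1}(s,a)\lambda_k(s,a)\lesssim S\iota^2+\sum_{s'}\sum_{n\text{ accurate}}c(e,n)\mathbf 1[c(e,n)<M].$$
Each nonzero summand has $\bar c\le2M$ and $c\le2\bar c+9\iota$. The sum over powers of two is thus $O(M+\iota^2)$ for each edge. ∎

## C Auxiliary lemmas

For $k\le\tau$, put $w_k(s)=1-\langle\delta,\phi_k(s)\rangle\in[1-\kappa,1+\kappa]$. The vector $\phi_k(s)$ is supported on coordinates observed before block $k$. Hence $\mathbf 1[k\le\tau]w_k(s)$ is $\mathcal F_{2k-1}$-measurable.

**Lemma C.1.** *For $k\le\tau$ and all $s$,*
$$|w_k(s)q^{\pi_k}(s)-\hat q_k(s)|\le\gamma_k.$$
*Also, $\mathbb E\sum_{k\le\tau}\gamma_k\lesssim\Gamma/(HS)$.*

*Proof.* Omit $k$ and let $\gamma'=\sum_{x,a}\hat q(x,a)\lambda(x,a)$. Consider a path $\mathsf p$ from $s_0$ to $s$ along kept edges, with model probability $\hat q(\mathsf p)$. Its true probability is $\hat q(\mathsf p)\prod_{e\in\mathsf p}(1+\delta_e)$. With $E(\mathsf p)=\sum_{e\in\mathsf p}|\delta_e|\le\sqrt H\|\delta\|_2\le\kappa$, we have
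$$\Big|\prod_{e\in\mathsf p}(1+\delta_e)-1-\sum_{e\in\mathsf p}\delta_e\Big|\le E(\mathsf p)^2 .$$

Let $q^\circ$ be the true occupancy restricted to paths along kept edges. Put $y=\langle\delta,\phi(s)\rangle$ and $\Xi=\sum_{\mathsf p}\hat q(\mathsf p)E(\mathsf p)^2$. By the definition of $\phi$,
$$\hat q(s)y=\sum_{\mathsf p}\hat q(\mathsf p)\sum_{e\in\mathsf p}\delta_e.$$
Thus $|q^\circ(s)-(1+y)\hat q(s)|\le\Xi$, and Jensen's inequality gives $\hat q(s)y^2\le\Xi$. It follows that
$$|(1-y)q^\circ(s)-\hat q(s)|\le3\Xi.$$

Let $e_h$ be the edge of $\mathsf p$ leaving layer $h$. Cauchy–Schwarz gives $E(\mathsf p)^2\le S\sum_h\delta_{e_h}^2/|\mathcal S_{h+1}|$. By Lemma B.1,
$$\Xi\le S\sum_{x,a}\hat q(x,a)\frac{20\iota}{n(x,a)}\le\frac{20}{144}\gamma' .$$
Splitting at the first dropped edge gives
$$0\le q^{\pi_k}(s)-q^\circ(s)\le\sum_{x,a}q^\circ(x,a)\frac{\lambda(x,a)}6\le\frac{e^\kappa\gamma'}6.$$
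The total error is at most $\big(\frac{60}{144}+\frac{(1+\kappa)e^\kappa}6\big)\gamma'\le\gamma'$. It is also trivially at most 2, which proves the first claim.

Finally, $\hat q_k\le(1-\kappa)^{-H}q^{\pi_k}\le2q^{\pi_k}$, so (7) gives the second claim. ∎

**Lemma C.2.** *The scores of option 1 satisfy*
$$\mathrm{Err}:=\mathbb E\sum_t\mathbb E_{d\sim p_t}\big(\hat J_t(d)-J_t(d)\big)^2\lesssim H\min\{Q_\infty,V_1\}+H^2\Gamma/S .$$

*Proof.* We first bound the error due to the kernel. For $k\le\tau$, Lemma B.1 gives
$$\|(\hat P_k-P)(\cdot|s,a)\|_1^2\le\Big(\sqrt{20S\iota/n_k(s,a)}+\min\{1,\lambda_k(s,a)/6\}\Big)^2\le\lambda_k(s,a).$$
For $t$ in block $k$, the simulation lemma and Cauchy–Schwarz give
$$\big(\hat J_t(d)-V^d(s_0;m_t)\big)^2\le\Big(H\sum_{s,a}q^d(s,a)\sqrt{\lambda_k(s,a)}\Big)^2\le H^3\sum_{s,a}q^d(s,a)\lambda_k(s,a).$$
By (7), these errors contribute $O(H^2\Gamma/S)$. Blocks after $\tau$ contribute $O(1)$.

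For the error due to the loss prediction, let $e_t=\langle\mathbb I_t,\ell_t-m_t\rangle$. Jensen's inequality and $\beta_{t,0}\ge1/2$ give $\mathbb E_{d\sim p_t}V^d(s_0;m_t-\ell_t)^2\le2\mathbb E_te_t^2$. For any $v\in[0,1]^{S\times A}$, with $e'_t=\langle\mathbb I_t,\ell_t-v\rangle$, update (4) gives
$$\|m_{t+1}-v\|_2^2\le\|m_t-v\|_2^2+\frac{2e_te_t'-e_t^2}H.$$
Hence
$$e_t^2\le2H\big(\|m_t-v\|_2^2-\|m_{t+1}-v\|_2^2\big)+4e_t'^2 .$$
Taking $v$ to be the minimizer in $Q_\infty$ yields $\mathbb E\sum_te_t^2\le2HSA+4HQ_\infty$. Taking $v=\ell_t$ in episode $t$ yields $\mathbb E\sum_te_t^2\le2HSA+4HV_1$, since replacing $\ell_t$ by $\ell_{t+1}$ changes a squared distance by at most $2\|\ell_{t+1}-\ell_t\|_1$. ∎

## D General lemma for follow-the-regularized-leader over cones

Let $\|\cdot\|_z$ be the norm induced by $\nabla^2F(z)$, let $\|\cdot\|_z^*$ be its dual, and let $\omega(r)=r-\log(1+r)$. The function $F$ is a 2-self-concordant barrier for $\mathcal K$. We use three standard consequences (Nesterov, 2004, Chapter 4), valid for $z\in\mathcal K$:

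- If $\|v\|_z<1$, then $z-v\in\mathcal K$.
- For $y\in\mathcal K$, $F(y)\ge F(z)+\langle\nabla F(z),y-z\rangle+\omega(\|y-z\|_z)$.
- $\|\nabla F(z)\|_z^*\le\sqrt2$.

Any two points of $\mathcal K$ have a positive inner product. The first property therefore gives
$$\|f\|_z^*\le\langle f,z\rangle\qquad\text{for }f,z\in\mathcal K.\tag{8}$$

The next lemma is deterministic. We omit the state from the notation.

**Lemma D.1.** *Run (2) with $f_k=(1,\bar f_k)$, $\|\bar f_k\|_2\le\kappa$, and with losses satisfying $\langle\pi_k,g_k\rangle=0$. Let $\varepsilon_k=1/\eta_{k+1}-1/\eta_k\ge0$ and $\bar\eta_k=\max_a\eta_k(a)$. Suppose that for all $k$,*
$$\bar\eta_k\sum_a\big(\pi_k(a)|g_k(a)|+\varepsilon_k(a)\big)\le\frac1{8H}.\tag{9}$$
*Then $\pi_{k+1}(a)\le e^{2/H}\pi_k(a)$ for all $k$ and $a$. Moreover, for all $n$, all distributions $\pi$ and all $\|\theta\|_2\le1$,*
$$
-\sum_{k\le n}\big(1+\langle\theta,\bar f_k\rangle\big)\langle\pi,g_k\rangle\le\sum_a\frac{6\iota}{\eta_{n+1}(a)}+2\sum_{k\le n}\sum_a\eta_k(a)\pi_k(a)^2g_k(a)^2+\frac3{T^2}\sum_{k\le n}\|g_k\|_\infty .
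$$

*Proof.* Let $\Phi_k$ be the objective in (2), and let $Z_k=\sum_a\langle f_k,z_{k,a}\rangle\in[1-\kappa,1+\kappa]$. Then
$$\sum_ag_k(a)\langle f_k,z_{k,a}\rangle=Z_k\langle\pi_k,g_k\rangle=0.$$
By (8),
$$t_a:=\|g_k(a)f_k\|^*_{z_{k,a}}\le Z_k\pi_k(a)|g_k(a)|\le\sqrt2\,\pi_k(a)|g_k(a)|.$$
Put $r_a=\|z_{k+1,a}-z_{k,a}\|_{z_{k,a}}$. The minimizer $z_k$ lies in the relatively open set $\mathcal X$, so $\nabla\Phi_k(z_k)$ is orthogonal to $z_{k+1}-z_k$.

*Regret.* Every $z\in\mathcal X$ has $F(z_a)\ge0$. Hence
$$\Phi_{k+1}(z_{k+1})-\Phi_k(z_k)\ge\sum_a\Big(\frac{\omega(r_a)}{\eta_k(a)}-t_ar_a\Big)\ge-\sum_a\eta_k(a)t_a^2 .$$
The last step uses $\sup_{r\ge0}(xr-\omega(r))=-x-\log(1-x)\le x^2$ for $0\le x\le1/2$, which applies by (9). Since $\Phi_1(z_1)\ge0$, every $y\in\mathcal X$ satisfies
$$\Phi_{n+1}(y)\ge-2\sum_{k\le n}\sum_a\eta_k(a)\pi_k(a)^2g_k(a)^2.$$
Choose $y_a=(1-T^{-2})\pi(a)(1,\theta)+T^{-2}(1/A,0)$. Then $F(y_a)\le2\log(AT^2)\le6\iota$. Also, $\sum_ag_k(a)\langle f_k,y_a\rangle$ is within $3T^{-2}\|g_k\|_\infty$ of $(1+\langle\theta,\bar f_k\rangle)\langle\pi,g_k\rangle$. This proves the regret bound.

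*Stability.* Expanding $\Phi_{k+1}(z_{k+1})\le\Phi_{k+1}(z_k)$ around $z_k$ gives
$$\sum_a\frac{\omega(r_a)}{\eta_{k+1}(a)}\le\sum_a\big(t_a+\sqrt2\,\varepsilon_k(a)\big)r_a.$$
For $r=\max_ar_a$, condition (9) yields $\omega(r)\le r/(4H)$. Since $\omega(r)\ge r^2/(2+2r)$, we get $r\le1/H$. By (8) with $f=(1,0)$,
$$z_{k+1,a,0}\le(1+1/H)z_{k,a,0}.$$
Finally, $\pi_k(a)$ is within a factor $\frac{1+\kappa}{1-\kappa}$ of $z_{k,a,0}$, and $(1+\frac1H)(\frac{1+\kappa}{1-\kappa})^2\le e^{2/H}$. ∎

## E Regret analysis (Theorem 4.1)

### E.1 Auxiliary lemmas

Let $\mathcal B_k=\sum_su_k(s)b_k(s)$ and $\bar\eta_k(s)=\max_a\eta_k(s,a)$.

**Lemma E.1.** *On every history, $u_k(s)\ge1/T$ and*
$$\mathcal B_k\le12HS,\qquad \|B_k\|_\infty\le3T\mathcal B_k,\qquad u_k(s)B_k(s)\le6\mathcal B_k,\qquad\bar\eta_k(s)B_k(s)\le\frac1{32H}.$$
*Condition (9) holds at every state, and there are $O(HSA\iota^2)$ idle blocks.*

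*Proof.* The terms at $s_0$ give $\gamma_k\ge1/T$. The first entry of the minimum in (3) gives $\|B_k\|_\infty\le e\|b_k\|_1\le3T\mathcal B_k$. The second entry then gives
$$B_k(s,a)\le b_k(s)+\lambda_k(s,a)\|b_k\|_1+\Big(1+\frac1H\Big)(1+\kappa)\sum_{s'}\hat P_k(s'|s,a)B_k(s').$$
Unrolling this inequality,
$$\hat q_k(s)B_k(s)\le e^{9/8}\sum_{x,a}\hat q_k(x,a)\big(b_k(x)+\lambda_k(x,a)\|b_k\|_1\big).$$
If $\gamma_k<2$, the right side equals $e^{9/8}\mathcal B_k$. If $\gamma_k=2$, the left side is at most $e\|b_k\|_1\le e\mathcal B_k$. Adding $\gamma_kB_k(s)\le e\mathcal B_k$ proves $u_k(s)B_k(s)\le6\mathcal B_k$.

We always have $u_k(s)\sum_a|x_k(s,a)|\le8H$. In an active block, it follows that
$$\mathcal B_k\le768\rho H^2S+10HS\le11HS.$$
In an idle block, $\mathcal B_k=1/(200HR_k)\le12HS$. In both cases $R_k\mathcal B_k\le1/(200H)$, and so $\bar\eta_k(s)B_k(s)\le6R_k\mathcal B_k\le1/(32H)$.

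Since $\sum_a\varepsilon_k(s,a)\le B_k(s)/12$, the left side of (9) is at most
$$8H\rho+\Big(2+\frac1{12}\Big)\frac1{32H}\le\frac1{8H}.$$

Each idle block divides a learning rate exceeding $\rho/T$ by $1+1/(2400H\iota)$. The rates start at $\rho$ and never increase, so this happens $O(H\iota^2)$ times per pair. ∎

Lemma D.1 and $e^2\le8$ now imply that
$$\text{each trajectory is at most 8 times as likely under }p_t\text{ as under }p_{t-1}.\tag{10}$$

### E.2 Common regret analysis

Let $\mathcal Z=\mathbb E\sum_tD_t^2$.

**Lemma E.2.** *Against an adaptive adversary,*
$$\mathbf{base}(\pi)\lesssim\iota\sum_{s,a}\sqrt{\mathbb E\sum_t\xi_t(s,a)^2}+\Gamma\lesssim\iota\sqrt{HSA\,\mathcal Z}+\Gamma .$$

*Proof.* The second inequality follows from Cauchy–Schwarz and $\sum_{s,a}\xi_t(s,a)^2\le8HD_t^2$. We prove the first in three steps.

*Bias.* Let $\mathrm{Adv}_t(s,a)=Q^{p_t}(s,a;\ell_t)-V^{p_t}(s;\ell_t)\in[-H,H]$. The performance difference identity reads
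$$J_t(p_t)-J_t(\pi)=-\sum_{s,a}q^\pi(s,a)\mathrm{Adv}_t(s,a).$$
Given $\mathcal F_t$, $o_t=0$ and a visit to $s$, the action at $s$ is independent of the losses incurred before $s$. As $Y_{t-1}$ is $\mathcal F_t$-measurable,
$$\mathbb E_t\xi_t(s,a)=q^{p_t}(s,a)\mathrm{Adv}_t(s,a).$$
For $k\le\tau$, Lemma C.1 gives $|w_k(s)q^{\pi_k}(s)/u_k(s)-1|\le2\gamma_k/u_k(s)$. These factors and $\chi_k$ are determined before block $k$. Idle blocks and blocks after $\tau$ cost $O(H^2SA\iota^2)$ in expectation. Hence
$$\mathbf{base}(\pi)\le O(\Gamma)+\sum_sq^\pi(s)\,\mathbb E\,\mathbf{reg}(s),$$
where
$$\mathbf{reg}(s)=\sum_{k\le\tau}\Big(-w_k(s)\sum_a\pi(a|s)\frac{x_k(s,a)}{\pi_k(a|s)}+\frac{4H\chi_k\gamma_k}{u_k(s)}\Big).$$

*Local regret.* Lemma D.1 holds on every sample path. We may therefore apply it with the random choices $n=\tau$ and $\theta=-\sqrt H\delta/\kappa$, for which $1+\langle\theta,\bar f_k(s)\rangle=w_k(s)$. By Lemma E.1, its stability term satisfies
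$$2\sum_a\eta_k\pi_k^2g_k^2\le4\sum_a\eta_kx_k^2+16\bar\eta_k(s)B_k(s)^2\le4\iota\sum_a\varepsilon_k(s,a)+\frac{B_k(s)}{2H}.$$
Its penalty term equals $6A\iota/\rho+6\iota\sum_{k\le\tau}\sum_a\varepsilon_k(s,a)$. Since $\mathbb E_t|\xi_t(s,a)|\le2Hp_t(a|s)$, Lemma E.1 gives $\mathbb E\|g_k(s,\cdot)\|_\infty\lesssim TH(A+S)$. So its last term has expectation $O(H(A+S))$.

Write $B_k^\pi(s)=\sum_a\pi(a|s)B_k(s,a)$. Substituting the definition of $g_k$ and using $|w_k-1|\le\kappa$,
$$
\begin{aligned}
\mathbb E\,\mathbf{reg}(s)&\le O(H^2SA\iota)+\mathbb E\sum_{k\le\tau}\Big(10\iota\sum_a\varepsilon_k(s,a)+\frac{4H\chi_k\gamma_k}{u_k(s)}+\Big(1+\kappa+\frac1{2H}\Big)B_k(s)-(1-\kappa)B_k^\pi(s)\Big)\\
&\le O(H^2SA\iota)+(1-\kappa)\,\mathbb E\sum_{k\le\tau}\Big(b_k(s)+\Big(1+\frac1H\Big)B_k(s)-B_k^\pi(s)\Big).
\end{aligned}
$$

*Cost of the bonus.* For $k\le\tau$, Lemma B.1 and (3) give
$$B_k(s,a)\ge b_k(s)+\Big(1+\frac1H\Big)\sum_{s'}P(s'|s,a)B_k(s').$$
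Summing against $q^\pi$ and telescoping over layers,
$$\sum_sq^\pi(s)\Big(b_k(s)+\Big(1+\frac1H\Big)B_k(s)-B_k^\pi(s)\Big)\le2B_k(s_0)\le12\mathcal B_k.$$

It remains to bound $\mathbb E\sum_{k\le\tau}\mathcal B_k$. Idle blocks contribute $O(H^2S^2A\iota^2)=O(\Gamma)$. The terms $5HS\gamma_k$ contribute $O(\Gamma)$ by Lemma C.1. The remainder is
$$12\sum_{s,a}\sum_ku_k\eta_kx_k^2\le12\sum_{s,a}\sqrt{\sum_k\eta_k^2x_k^2}\ \sqrt{2\sum_t\xi_t(s,a)^2}.$$
By (9), $\eta_k\varepsilon_k\le1$, so $\eta_k^2x_k^2\le\iota\eta_k\varepsilon_k\le2\iota\log(\eta_k/\eta_{k+1})$. By Lemma E.1, $\varepsilon_k\le THS$, so $\eta_1/\eta_{K+1}\le1+T^2$. The first square root is therefore $O(\iota)$. Jensen's inequality completes the proof. ∎

Write $\alpha_t=\operatorname{Var}_{d\sim p_t}J_t(d)$, so that $\Sigma=\mathbb E\sum_t\alpha_t$, and write $\bar v_t=\mathbb E_{d\sim p_t}v_t(d)$. The total loss under $p_t$ and $\ell_t$ has variance $\alpha_t+\bar v_t$. Since $\beta_{t,0}\ge1/2$, we have $\mathbb E\sum_t\bar v_t\le2Q_{\rm tr}$.

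**Lemma E.3.** *Against an adaptive adversary, $\mathcal Z\le72\Sigma+102(Q_{\rm tr}+V_2)+H^2$.*

*Proof.* Let $j_t=J_t(p_t)$. Given $\mathcal F_t$, the law of $d_t$ is dominated by twice the law of $d\sim p_t$, plus a unit mass at $d_{t-1}$ when $t$ is replayable. In that case $p_t=p_{t-1}$, and
$$|J_t(d_{t-1})-j_t|\le|J_{t-1}(d_{t-1})-j_{t-1}|+2\nu_t.$$
Replayability also means that $d_{t-1}$ was drawn by option 0. With $\alpha_0=\nu_1=0$, it follows that
$$\mathbb E\sum_t(Y_t-j_t)^2\le Q_{\rm tr}+\mathbb E\sum_t(2\alpha_t+2\alpha_{t-1}+8\nu_t^2)\le Q_{\rm tr}+4\Sigma+8V_2 .$$
By Jensen's inequality and (10), $(J_{t-1}(p_t)-j_{t-1})^2\le8(\alpha_{t-1}+\bar v_{t-1})$. Therefore
$$\mathbb E\sum_{t\ge2}(j_t-j_{t-1})^2\le2V_2+16\Sigma+32Q_{\rm tr}.$$
Now use $D_1^2\le H^2$ and, for $t\ge2$,
$$D_t^2\le3(Y_t-j_t)^2+3(Y_{t-1}-j_{t-1})^2+3(j_t-j_{t-1})^2.\qquad∎$$

Set $W_2=Q_{\rm tr}+V_2+H^2$ and $W_1=W_2+\mathrm{Err}$.

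**Lemma E.4.** *Against an adaptive adversary, $\mathbf{gain}_i\ge-O(H\iota)$ for $i=1,2$. There is also an absolute constant $C$ such that*
$$\mathbf{gain}_i\ge\frac{\Sigma-CW_i}{32H}.\tag{11}$$
*Inequality (11) holds for $i=1$ against an adaptive adversary, and for $i=2$ against an oblivious adversary.*

*Proof.* Fix $i$ and $\beta\in(0,1/4]$. Let $r_t=\beta_{t,i}y_{t,i}/(6000H)$, so that $|r_t|\le1/2$. The function $\Psi(x)=\log x+\beta/x$ is minimized at $\beta$ and increases beyond it. Hence the cap in (5) cannot increase $\Psi$, and
$$\Psi(\beta_{t+1,i})-\Psi(\beta_{t,i})\le r_t-\frac\beta{\beta_{t,i}}(r_t-2r_t^2).$$
Sum over $t$, and use $\Psi(1/4)-\Psi(\beta)\le\log(1/\beta)$ and $\mathbb E_ty_{t,i}=\mathrm{gain}_{t,i}$. This gives
$$\mathbf{gain}_i\ge\beta\,\mathbb E\sum_t\Big(\mathrm{gain}_{t,i}-\frac{\beta_{t,i}y_{t,i}^2}{3000H}\Big)-6000H\log\frac1\beta.\tag{12}$$
Furthermore,
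$$\mathbb E_t[\beta_{t,i}y_{t,i}^2]\le\tfrac12\mathbb E_t[D_t^2\mid o_t=0]+\mathbb E_t[D_t^2\mid o_t=i]\le2H^2.\tag{13}$$
Taking $\beta=1/(4T)$ proves the first claim. For (11), we bound both sums in (12), using $\mathbb E_t[D_t^2\mid o_t=0]\le2\mathbb E_tD_t^2$.

*Option 1.* Relative to $d\sim p_t$, the executed policy has density $1-(\hat J_t(d)-\mathbb E_{d'\sim p_t}\hat J_t(d'))/H\le2$. By (13), $\mathbb E\sum_t\beta_{t,1}y_{t,1}^2\le5\mathcal Z$. The same density gives
$$H\,\mathrm{gain}_{t,1}=\operatorname{Cov}_{d\sim p_t}(\hat J_t,J_t)\ge\tfrac12\alpha_t-\tfrac12\mathbb E_{d\sim p_t}\big(\hat J_t(d)-J_t(d)\big)^2 .$$

*Option 2.* The gain is zero unless $t$ is replayable. For even $t$, an oblivious $\ell_t$ is $\mathcal F_{t-1}$-measurable, so
$$
\begin{aligned}
H\,\mathbb E_{t-1}\mathrm{gain}_{t,2}&=\mathbb E_{t-1}\big[\mathbf 1[o_{t-1}=0](H-Y_{t-1})(J_t(p_t)-J_t(d_{t-1}))\big]\\
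&=\beta_{t-1,0}\operatorname{Cov}_{d\sim p_t}(J_{t-1},J_t)\ \ge\ \tfrac14(\alpha_{t-1}+\alpha_t)-\tfrac12\nu_t^2 .
\end{aligned}
$$
If $d_{t-1}$ is replayed, the conditional mean of $D_t^2$ is at most
$$v_t(d_{t-1})+2\nu_t^2+2\big(J_{t-1}(d_{t-1})-Y_{t-1}\big)^2.$$
By obliviousness, $\mathbb E[\mathbf 1[t\text{ replayable}]v_t(d_{t-1})]\le\mathbb E\bar v_t$. Hence (13) gives $\mathbb E\sum_t\beta_{t,2}y_{t,2}^2\le3\mathcal Z+4Q_{\rm tr}+2V_2$.

In both cases, (12) with $\beta=1/4$ and Lemma E.3 give
$$4H\,\mathbf{gain}_i\ge\Big(\frac14-\frac{5\cdot72}{3000}\Big)\Sigma-O(W_i)\ge\frac\Sigma8-O(W_i).\qquad∎$$

### E.3 Proof for the adversarial regime

Let $i$ be an index for which (11) holds. By (6) and Lemmas E.2–E.4,
$$\mathrm{Reg}_T(\pi)\le O\Big(\iota\sqrt{HSA\,\Sigma}+\iota\sqrt{HSA\,W_i}+\Gamma\Big)-\frac{\max\{\Sigma-CW_i,0\}}{32H}.$$
If $\Sigma\le2CW_i$, the first square root is absorbed by the second. Otherwise the subtracted term is at least $\Sigma/(64H)$, and
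$$O\big(\iota\sqrt{HSA\,\Sigma}\big)-\frac\Sigma{64H}\lesssim H^2SA\iota^2\le\Gamma.$$
In either case,
$$\mathrm{Reg}_T(\pi)\lesssim\iota\sqrt{HSA\,W_i}+\Gamma .$$

Taking $i=2$ proves part (a). For $i=1$, inequality (1) and Lemma C.2 give
$$W_1\lesssim Q_{\rm tr}+H\min\{Q_\infty,V_1\}+H^2\Gamma/S.$$
Since $\iota\sqrt{H^3A\Gamma}\le\Gamma$, this proves the last two entries of the minimum in part (b).

For the first two entries, we may assume $\mathrm{Reg}_T(\pi)\ge0$. Lemmas E.2 and E.4 give $\mathrm{Reg}_T(\pi)\lesssim\iota\sqrt{HSA\,\mathcal Z}+\Gamma$. Since $D_t^2\le H\min\{Y_t+Y_{t-1},\,2H-Y_t-Y_{t-1}\}$,
$$\mathcal Z\le H^2+2H\min\{L(\pi)+\mathrm{Reg}_T(\pi),\ HT-L(\pi)\}.$$
Solving the resulting quadratic inequality completes part (b). ∎

### E.4 Proof for the stochastic regime with adversarial corruption

Let $G_t=\langle\mathbb I_t,\Delta\rangle$ and $C_t=\langle\mathbb I_t,\ell_t-\ell'_t\rangle$, and let $X_t$ be the noise $X$ of episode $t$. Telescoping $V^\star$ along the trajectory gives
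$$Y_t=V^\star(s_0)+X_t+G_t+C_t.$$
With $\mathcal G=\mathbb E\sum_tG_t$, the performance difference identity gives $\mathcal G\le\mathrm{Reg}_T(\pi^\star)+2\mathcal C$.

The expected sum of gaps from a visited pair $(s,a)$ onward is $Q^{d_t}(s,a;\mu)-V^\star(s)\le H$. Expanding the square therefore gives $\mathbb E\sum_tG_t^2\le2H\mathcal G$. Also, $\mathbb E\sum_tC_t^2\le H\mathcal C$. Put $\tilde X_t=\min\{X_t^2,H^2\}$ and $\tilde X_0=0$. Since $D_t^2\le H^2$, there are variables $E_t\ge0$ with
$$D_t^2\le6(\tilde X_t+\tilde X_{t-1})+E_t,\qquad\mathbb E\sum_tE_t\lesssim H(\mathcal G+\mathcal C+H).$$

Let $\zeta_t(s,a)=\mathbf 1[o_t=0]\big(\mathbb I_t(s,a)+p_t(a|s)\mathbb I_t(s)\big)$. Then $\xi_t^2\le4\zeta_tD_t^2$ and $\sum_{s,a}\zeta_t(s,a)\le2H$.

Conditioning on a visit to $(s,a)$ is the same as conditioning on a visit to $s$ under a policy modified to play $a$ there. Since $\ell'_t$ is independent of the past,
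$$\mathbb E[\zeta_t(s,a)\tilde X_t]\le2\sigma^2(s)\,\mathbb Eq^{p_t}(s,a).$$
For $t\ge2$, (10) gives
$$\mathbb E[\zeta_t(s,a)\tilde X_{t-1}]\le16\,\mathbb E\big[q^{p_{t-1}}(s,a)\tilde X_{t-1}\big]\le16\sigma^2(s_0)\,\mathbb Eq^{p_{t-1}}(s,a).$$

Let $N(s,a)=\mathbb E\sum_tq^{p_t}(s,a)$. Since $\beta_{t,0}\ge1/2$, we have $\sum_{s,a}N(s,a)\Delta(s,a)\le2\mathcal G$. Because $\sum_a\xi_t(s,a)=0$, Minkowski's inequality bounds the term of $\pi^\star(s)$ in Lemma E.2 by the sum of the other terms at $s$. Cauchy–Schwarz now gives
$$
\begin{aligned}
\iota\sum_{s,a}\sqrt{\mathbb E\sum_t\xi_t(s,a)^2}
&\lesssim\iota\sum_{s}\sum_{a\ne\pi^\star(s)}\sqrt{(\sigma^2(s)+\sigma^2(s_0))N(s,a)}+\iota\sqrt{H^2SA(\mathcal G+\mathcal C+H)}\\
&\lesssim\sqrt{U(\mathcal G+\mathcal C+H)} .
\end{aligned}
$$
Let $\bar R=\max\{0,\max_\pi\mathrm{Reg}_T(\pi)\}$. By (6) and Lemmas E.2 and E.4,
$$\bar R\lesssim\sqrt{U(\bar R+\mathcal C+H)}+\Gamma.$$
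Since $H\le U$, this implies $\bar R\lesssim U+\sqrt{U\mathcal C}+\Gamma$, which is part (c). ∎

## F Proof of the lower bound (Proposition 4.2)

*Construction.* Give each layer $1,\dots,H-1$ one dummy state and $n=\lfloor\frac{S-1}{H-1}\rfloor-1\ge S/(3H)$ live states. Any remaining states are unreachable. Actions do not affect transitions. With probability $p$, the episode visits an independent uniform live state in each of these layers. Otherwise it follows the dummy states.

Set
$$\varsigma=\frac1{16\sqrt\iota},\qquad \epsilon=\frac\varsigma4\sqrt{\frac{nA}{pT}}.$$
Since $Hn\le2S$ and $pT\ge HSA$, we have $\epsilon H\le1/4$ and $pT\epsilon^2H^2\le HSA$.

Draw an independent uniform action $a^\star(s)$ for each live state. Draw i.i.d. centered Gaussian vectors $Z_t\in\mathbb R^{H-1}$ with inverse covariance $(I+\mathbf 1\mathbf 1^\top)/\varsigma^2$. Their covariance is $\varsigma^2(I-\mathbf 1\mathbf 1^\top/H)$, so each coordinate and the sum of the coordinates have variance at most $\varsigma^2$. Replace $Z_t$ by zero if any of these $H$ quantities exceeds $1/4$ in absolute value. The probability of any replacement is at most $2HT\cdot T^{-8}<0.01$.

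At live states, let
$$\ell_t(s,a)=\tfrac12+Z_{t,h(s)}+\epsilon\mathbf 1[a\ne a^\star(s)]\in[0,1].$$
All other losses equal $1/2$.

*Complexities.* For every realization, $\nu_t=p|\sum_h(Z_{t,h}-Z_{t-1,h})|\le p$. For every policy, $v_t(\pi)$ is at most the variance of the total loss given $\ell_t$, so
$$v_t(\pi)\le p(1-p)\big(\tfrac14+\epsilon H\big)^2+p\epsilon^2H^2.$$
These inequalities give the stated bounds on $V_2$ and $Q_{\rm tr}$.

*Regret.* First omit the replacements, and extend the algorithm arbitrarily to real-valued losses. Fix a live state $s$ and the values of $a^\star$ at the other states. Let $\mathbb P_a$ be the law of the interaction when $a^\star(s)=a$. Let $\mathbb P_0$ be the law when every action at $s$ pays the extra $\epsilon$.

Each visit to $(s,a)$ contributes $\epsilon^2/\varsigma^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$, and $s$ is visited $pT/n$ times in expectation. Hence
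$$\frac1A\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\frac{pT\epsilon^2}{nA\varsigma^2}=\frac1{16}.$$
By Pinsker's and Jensen's inequalities, the policy of any episode gives $a^\star(s)$ expected probability at most $1/A+\sqrt{1/32}$. Restoring the replacements adds at most $0.01$, so this probability is at most $0.7$.

The expected regret against $a^\star$ is therefore at least
$$0.3\,\epsilon pT(H-1)\gtrsim\sqrt{HSA\,pT/\iota}.$$
Some realization of $a^\star$ and $Z_1,\dots,Z_T$ attains at least this average. ∎
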